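\documentclass[11pt,reqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Computing with polynomials on balls, spheres, and simplices\\ without oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized construction of interpolation nodes is described for the ball, the sphere, and the simplex of any fixed dimension $d$. With probability one it produces an infinite sequence of points such that, for every $n$, the first $N$ points are unisolvent for the $N$-dimensional space of polynomials of degree at most $n$, and the Lebesgue constants grow at most like a power of $n$. Values at the nodes are converted to coefficients, and back, in $\mathcal{O}(N\log^2N)$ exact arithmetic operations. The power of $n$ is $\mathcal{O}(d)$ on the simplex and $\mathcal{O}(d^2)$ on the ball and sphere, with a large constant that is not evaluated. All the nodes come from one table of univariate points that is stable for every space $\operatorname{span}\{t^k,\dots,t^n\}$ and is nested in both $k$ and $n$.
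\end{abstract}

\section{Introduction}
Spectral methods on disks, balls, spheres, and simplices move repeatedly between the values of a function and the coefficients of an approximant. On an interval, Chebyshev grids make this easy. They use one sample per coefficient, interpolation is stable, a fast transform is available, and old samples are reused when the degree is doubled. In polar geometries these features have been hard to obtain together.

Wilber, Townsend, and Wright~\cite{WTW} ask for three things from an approximation scheme on the disk: fast transforms, regularity at the origin, and a grid that does not oversample. They combine a parity splitting with low rank approximation to go a long way toward each. We study the strict form of their question, in which the approximant is a polynomial in the Cartesian variables and the number of samples equals the number of coefficients.

Let $\Omega$ be the ball, sphere, or simplex of a fixed dimension $d\geq2$. Write $\Pi_n(\Omega)$ for the polynomials of total degree at most $n$ restricted to $\Omega$, and let $N=\dim\Pi_n(\Omega)$. We give a randomized construction of unisolvent sets $Z_n\subset\Omega$ of exactly $N$ points that, with probability one, have three properties: (1) they are nested, $Z_0\subset Z_1\subset\cdots$; (2) their Lebesgue constants grow at most polynomially in $n$; and (3) interpolation and evaluation cost $\mathcal{O}(N\log^2N)$ arithmetic operations. The precise statements are Theorems~\ref{thm:simplex} and~\ref{thm:ball}. We know of no earlier nodes on these domains with all three properties, and for $d\geq3$ we know of none with both (2) and (3). The exponent in (2) is large and is not evaluated, and the count in (3) is for exact arithmetic.

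The difficulty lies in the radial variable. An angular mode of degree $k$ must be paired with radial powers between $k$ and $n$, so one needs stable radial nodes for every pair $(k,n)$, nested in both indices. We observe that the ideal density of these nodes is the projection of a planar region whose height is a function of $n$ minus a function of $k$. This reduces the two-parameter problem to the choice of one well-distributed sequence and a monotone rounding rule.

Section~\ref{sec:existing} recalls earlier approaches and isolates the radial problem. Section~\ref{sec:radial} solves it. The multivariate nodes and their transforms are derived in Section~\ref{sec:algorithms}.

\section{Existing techniques for interpolation in polar geometries}\label{sec:existing}
A survey of multivariate interpolation is given in~\cite{BBCL}. Four approaches are relevant here.

\subsection{Tensor product grids and low rank skeletons}
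Doubled Chebyshev--Fourier grids admit FFTs on the sphere, disk, and ball, and low rank compression removes much of their redundancy~\cite{TWW,WTW,BT}. The parity conditions built into these approximants are weaker than smoothness. For example, $\rho\cos3\theta$ satisfies them and is not differentiable at the origin. Exact recovery of spherical polynomials from the equiangular grid in~\cite{MW} uses about $2N$ samples.

\subsection{Extremal and explicit nodes}
Fekete points have Lebesgue constant at most $N$, and approximations to them can be extracted from fine meshes by dense linear algebra~\cite{BDSV}. They are not nested and have no known fast transform. Bloom, Bos, Calvi, and Levenberg~\cite[Sec.~7]{BBCL} pose the problem of finding explicit or computable good nodes, with polynomial growth as their property (H3). The Padua points~\cite{Padua} solve this problem on the square.

\subsection{Nodes on rings}
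Unisolvent sets on the disk can be assembled from concentric circles~\cite[Sec.~8]{BBCL}. On the two-sphere, Khalid, Kennedy, and McEwen~\cite{KKM} use exactly $N$ samples on rings that are ordered greedily for conditioning, and they assess the accuracy by experiment. Khalid~\cite{Khalid} gives a transform on $N$ samples that costs $\mathcal{O}(N^{3/2})$ operations.

\subsection{Sparse grids and the radial problem}
On a cube, Smolyak's formula~\cite{Smolyak} turns nested univariate nodes into nested multivariate nodes and preserves polynomial growth of Lebesgue constants~\cite{CP,CCS,HH}. Leja sequences supply suitable univariate nodes~\cite{AN}. We use the same formula in the collapsed coordinates of~\cite{Dubiner}. There the radial space is $V_{k,n}=\operatorname{span}\{t^k,\dots,t^n\}$, and good nodes for it must lie essentially in $[k^2/n^2,1]$, as in the theory of incomplete polynomials~\cite{ST}. The initial segments of a single sequence cannot serve every $k$, and we need the following object instead.

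\begin{definition}[Radial table]
A radial table is a family of sets $X_{k,n}\subset(0,1)$, $0\leq k\leq n$, with $|X_{k,n}|=n-k+1$, such that $X_{k,n}\subset X_{k',n'}$ whenever $k'\leq k\leq n\leq n'$. Its Lebesgue constant $\Lambda_{k,n}$ is the norm on $C[0,1]$ of interpolation from $V_{k,n}$ at $X_{k,n}$.
\end{definition}

\section{Nested nodes for the radial variable}\label{sec:radial}
We use the variable $x\geq0$ defined by $t=e^{-\pi x}$. For integers $1\leq a<b$ we construct a set $X(a,b)$ of $m=b-a$ values of $x$, intended for $V_{a,b-1}$. The letters $C$ and $\kappa$ denote large and small positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

\subsection{A separable description of the ideal density}
Define
\[
H(s)=\frac1\pi\log\frac{b^2+s^2}{a^2+s^2}=\sum_{k=a}^{b-1}h_k(s),\qquad
h_k(s)=\frac2\pi\int_k^{k+1}\frac{u\,du}{u^2+s^2},\qquad s\geq0 .
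\]
Each $h_k$ is the density of a probability measure $P_k$ on $[0,\infty)$, so the region $\cR=\{(x,s):0\leq x\leq H(s)\}$ has area $m$. The next lemma says that projecting area on $\cR$ to the $x$-axis gives the equilibrium distribution for the weight $t^a$. That distribution is classical~\cite{ST}. What we need is its description by the sum $\sum h_k$.

\begin{lemma}\label{lem:potential}
The function
\[
U(x_0)=-\pi ax_0+\iint_{\cR}\log|e^{-\pi x}-e^{-\pi x_0}|\,dx\,ds
\]
equals a constant $U_*$ on $[0,H(0)]$. For $y\geq0$ it satisfies
\[
0\leq U_*-U(H(0)+y)\leq Cy^{3/2}\frac{ab}{\sqrt{b^2-a^2}} .
\]
\end{lemma}
\begin{proof}
Put $t=e^{-\pi x_0}$ and $z=(a^2-tb^2)/(1-t)$. Then
\begin{equation}\label{eq:factor}
e^{-\pi H(s)}-t=\frac{(1-t)(s^2+z)}{b^2+s^2}.
\end{equation}
We have $U(x_0)=-\pi bx_0+\int_0^\infty\int_{-x_0}^{H(s)-x_0}\log|e^{-\pi y}-1|\,dy\,ds$, and hence
\[
U'(x_0)=-\pi b+\int_0^\infty\log\frac{b^2+s^2}{|s^2+z|}\,ds=-\pi\operatorname{Re}\sqrt z .
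\]
If $0<x_0\leq H(0)$, then $z\leq0$. If $x_0=H(0)+y$, then $0\leq z\leq\pi y\,a^2b^2/(b^2-a^2)$. Integration gives the result.
\end{proof}

We record some properties of $h_k$. They are checked directly for the kernel $u/(u^2+s^2)$ and are preserved by integration in $u$. The function $h_k$ is decreasing, and $|h_k'|$ is increasing on $[0,k/2]$. For $s<s'$ the ratio $h_k(s')/h_k(s)$ is nondecreasing in $k$, so $|h_k'|/h_k$ is nonincreasing in $k$. Finally,
\begin{equation}\label{eq:h}
|h_k'(c)|\leq\frac{2c\,h_k(c)}{k^2+c^2},\qquad
\frac sc\leq\frac{|h_k'(s)|}{|h_k'(c)|}\leq\frac{c^3}{s^3}\quad(0<s\leq c).
\end{equation}
The two-sided bound also holds for $H$.

\subsection{Distributing the tokens}
We replace each measure $P_k$ by one point $s_k$, called token $k$. This is the only random step, and it is carried out once for all $a$ and $b$.

A dyadic interval is a set $J=[iw,(i+1)w)$, where $i\geq0$ is an integer and $w=w_J$ is a power of two. Its left and right halves are denoted by $L$ and $R$, and $c=c_J$ is the least power of two with $J\subset[0,c)$. We set
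\[
\nu_J=\#\{a\leq k<b:s_k\in J\},\qquad \mu_J=\int_JH(s)\,ds .
\]

The tokens pass through a network of gates, each of which divides a set into two outputs. For every power of two $c\geq1$ there is an entry gate that receives the tokens $c\leq k<2c$ and divides $[0,\infty)$ into $[0,c)$ and $[c,\infty)$. The gate $[c,\infty)$ has outputs $[c,2c)$ and $[2c,\infty)$. Every dyadic interval is a gate whose outputs are its halves.

Each gate $v$ has an independent phase $\vartheta_v$, uniform on $[0,1)$. Let $k_1<k_2<\cdots$ be the tokens that reach $v$, and let $p_i$ be the $P_{k_i}$-probability of the first output, conditional on the set of $v$. Token $k_i$ takes the first output if
\[
\iota_i=\lfloor\vartheta_v+p_1+\dots+p_i\rfloor-\lfloor\vartheta_v+p_1+\dots+p_{i-1}\rfloor
\]
equals one, and it takes the second output otherwise. This is systematic sampling~\cite{Madow}, arranged like a rotor walk~\cite{HP}. The phase is independent of the arrivals, so $\iota_i$ has conditional mean $p_i$. Almost surely, therefore, the sets visited by token $k$ shrink to a point $s_k$ that is not a dyadic rational, and $s_k$ has law $P_k$.

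Let $\lambda_v$ be the uniform probability measure on the set of $v$ if that set is bounded. For the two kinds of unbounded gate, let $\lambda_v$ have density proportional to $1/(c^2+s^2)$ on the set of $v$.

\begin{lemma}\label{lem:tokens}
Let $\psi$ be a deterministic step function on $[0,\infty)$ with finitely many jumps, all at dyadic rationals. Then
\[
\sum_{k=a}^{b-1}\Big(\psi(s_k)-\int\psi\,dP_k\Big)=\sum_v\xi_v,\qquad
|\xi_v|\leq C\inf_{z\in\mathbb R}\int|\psi-z|\,d\lambda_v ,
\]
where the $\xi_v$ form a finite martingale difference sequence. The sum runs over the gates that a token $k<b$ can reach and on whose set $\psi$ is not constant. Moreover, $|\nu_J-\mu_J|\leq C$ for all $a$, $b$, and all dyadic $J$.
\end{lemma}
\begin{proof}
Let $D_v(k)$ be the conditional $P_k$-mean of $\psi$ on the first output of $v$ minus that on the second. Telescoping the conditional means along the path of each token gives the identity, with
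\[
\xi_v=\sum_{i:\,a\leq k_i<b}(\iota_i-p_i)D_v(k_i).
\]
If each gate is listed after the gates that feed it, these are martingale differences. Every consecutive sum of the numbers $\iota_i-p_i$ has modulus less than one. By summation by parts, $|\xi_v|$ is at most the supremum of $|D_v|$ plus its total variation in $k$.

Only tokens $k\geq c$ can reach the gate $[0,c)$, and only tokens $k<2c$ can reach $[c,\infty)$. A dyadic interval that does not contain zero lies in $[c/2,c)$. Hence, for every $k$ that can reach $v$, the normalized restriction of $h_k$ is comparable to the density of $\lambda_v$. Let $E$ be an output of $v$ with left endpoint $s_0$, and note that $\lambda_v(E)\geq\kappa$. The conditional density on $E$ is the quotient of $h_k(s)/h_k(s_0)$ and its integral over $E$. Both are monotone in $k$ and vary by a bounded factor. The supremum and the total variation in $k$ of this quotient are therefore at most $C$ times the density of $\lambda_v$ at $s$. Since $D_v$ is unchanged when a constant is subtracted from $\psi$, the bound on $\xi_v$ follows.

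Now take $\psi=1_J$, so that $|\xi_v|\leq C\min\{\lambda_v(J),1-\lambda_v(J)\}$. A dyadic gate of width $w'$ that strictly contains $J$ contributes at most $Cw/w'$, and the other dyadic gates contribute nothing. An unbounded gate with parameter $c'$ contributes at most $C\min\{c/c',c'/c\}$. These geometric series have bounded sums.
\end{proof}

\subsection{Candidate nodes}
Put $y_{[0,c)}=-1/2$ for every power of two $c$, and define
\[
y_L=-\sqrt{(1+y_J)/2},\qquad y_R=\sqrt{(1+y_J)/2},\qquad
S_J=\{x\geq0:\cos(\pi w_Jx)=y_J\}.
\]
These definitions are consistent, and $|y_J|<1$ for all $J$. The same half-angle recursion underlies the projected Leja points of~\cite{CP}. We call the elements of $S_J$, listed in increasing order, the slots of $J$. They have the following properties.
\begin{itemize}
\item[(S1)] $S_J$ is the disjoint union of $S_L$ and $S_R$.
\item[(S2)] Each interval $[i/w,(i+1)/w)$ contains exactly one slot of $J$. The two slots in $[2i/w,(2i+2)/w)$ are symmetric about its midpoint.
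\item[(S3)] The slots of $[0,c)$ are positive integer multiples of $2/(3c)$.
\end{itemize}
Let $\ell_J(f)$ be the number of slots of $L$ among the first $f$ slots of $J$. By (S1) and (S2), it equals $\lfloor f/2\rfloor$ or $\lceil f/2\rceil$.

\subsection{A rounding rule that preserves nesting}
One could fix a partition into dyadic intervals and select the first $\nu_J$ slots of each. This gives nested sets of the right size. It is accurate only if the slot spacing $1/w$ is comparable to the variation of $H$ across $J$, and that depends on $a$ and $b$. We therefore let the partition change gradually. Each $J$ receives a number $o_J$ of nodes, of which $r_J$ may follow the tokens while the rest take the lowest slots of $J$.

Fix a large constant $K$ and then a much larger power of two $c_*$. Until these are chosen in Lemma~\ref{lem:safe}, the constants $C$ and $\kappa$ do not depend on them. Put $r_J=0$ if $c_J\leq c_*$. Otherwise call $J$ \emph{narrow} if $w\leq c/32$, and \emph{wide} if not. Define
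\[
\begin{array}{lll}
\tau_J=0, & K_J=K, & J\text{ narrow},\\[2pt]
\tau_J=32w,\quad & K_J=\min\big\{K,\ \tfrac12\#\{\tau_J\leq k<a:s_k\in J\}\big\},\quad & J\text{ wide}.
\end{array}
\]
Let $\gamma_J(k)=1$ for $k<\tau_J$ and $\gamma_J(k)=8w^2|h_k'(c)|/P_k(J)$ for $k\geq\tau_J$. Set
\[
G_J=\sum_{a\leq k<b,\ s_k\in J}\gamma_J(k),\qquad r_J=\max\{0,\lfloor G_J-K_J\rfloor\},\qquad A_J=w^2|H'(c)| .
\]

Since $P_k(J)\geq wh_k(c)$, the first bound in~\eqref{eq:h} gives
\begin{equation}\label{eq:gamma}
\gamma_J(k)\leq\frac{8w|h_k'(c)|}{h_k(c)}\leq\frac{16wc}{k^2+c^2}\leq\frac12\qquad(k\geq\tau_J).
\end{equation}
Thus $r_J\leq\nu_J$. When a token is added at either end of $[a,b)$, the number $r_J$ increases by zero or one, and it is unchanged unless that token lies in $J$. If $r_J>0$, then $\gamma_J(k)\geq1/m$ for some $k\geq a$, and so
\begin{equation}\label{eq:minwidth}
r_J>0\quad\Longrightarrow\quad w\geq a/(32m).
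\end{equation}
For $k\geq\tau_J$, the weight $\gamma_J(k)$ is the product of $8w|h_k'(c)|/h_k(c)$ and $wh_k(c)/P_k(J)$. Both are monotone in $k$ and at most one, so $\gamma_J$ has bounded total variation. Lemma~\ref{lem:tokens} and summation by parts give
\begin{equation}\label{eq:G}
\Big|G_J-\sum_{k=a}^{b-1}\gamma_J(k)P_k(J)\Big|\leq C,\qquad\text{and hence}\quad |G_J-8A_J|\leq C\ \text{ if } a\geq\tau_J .
\end{equation}

Call an interval $J$ with $c_J>c_*$ \emph{safe} if $r_J\geq|\nu_L-\nu_R|+3$, or if $J$ is wide and $b\leq\tau_J$. In the second case $r_J=\nu_J$. The rounding rule will divide the nodes of a safe interval exactly as the tokens are divided. The following lemma allows an interval to begin following its tokens only after all its ancestors are safe.

\begin{lemma}\label{lem:safe}
The constants $K$ and $c_*$ can be chosen so that the following hold when $c_J>c_*$.
\begin{itemize}
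\item[(i)] $K_J=K$ if $a\geq3\tau_J/2$.
\item[(ii)] $J$ is safe if $a\geq\tau_J$ and $A_J\geq K/4$. It is also safe if $a<\tau_J$ and $m\geq K$.
\item[(iii)] If $r_J>0$, then every strict ancestor of $J$ is safe.
\end{itemize}
\end{lemma}
\begin{proof}
Put $e(k)=\gamma_J(k)P_k(J)-P_k(L)+P_k(R)$. By~\eqref{eq:G} and Lemma~\ref{lem:tokens}, there is an absolute constant $C_1$ such that $J$ is safe whenever $\sum_{k=a}^{b-1}e(k)\geq K_J+C_1$.

For $k<\tau_J$ we have $e(k)=2P_k(R)$. For $k\geq\tau_J$ we have
\[
P_k(L)-P_k(R)\leq\tfrac14w^2\sup_J|h_k'|\leq2w^2|h_k'(c)| .
\]
The last step uses~\eqref{eq:h} if $J\subset[c/2,c)$, and the monotonicity of $|h_k'|$ if $J=[0,c)$. Hence $e(k)\geq6w^2|h_k'(c)|$ for these $k$. In particular $e(k)\geq0$ always. If $J$ is wide and $\tau_J/2\leq k\leq2\tau_J$, then $k\asymp w\asymp c$, and so $e(k)\geq\kappa$ and $P_k(J)\geq\kappa$.

A wide interval thus contains at least $\kappa\tau_J/2-C$ tokens with $\tau_J\leq k<3\tau_J/2$. This is at least $2K$ when $c_*$ is large, which proves (i).

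In the first case of (ii), $\sum e(k)\geq6A_J\geq3K/2\geq K+C_1$ for large $K$. In the second case $J$ is wide, $K_J=0$, and we may assume $b>\tau_J$. Then $\sum e(k)\geq\kappa\min\{m,\tau_J/2\}\geq\kappa K\geq C_1$. This proves (ii).

For (iii), let $J'$ be the parent of $J$. If $J$ is wide, then so is $J'$, and $\tau_{J'}=2\tau_J$. Suppose first that $a\geq\tau_{J'}$. From
\begin{equation}\label{eq:Hprime}
|H'(s)|=\frac2\pi\,\frac{s(b^2-a^2)}{(a^2+s^2)(b^2+s^2)}
\end{equation}
we obtain
\begin{equation}\label{eq:four}
A_{J'}\geq4A_J .
\end{equation}
Indeed, equality holds unless $J=[0,c)$, and in that case $a\geq64c$ and the ratio is close to $8$. By (i), $K_J=K$, so $r_J>0$ and~\eqref{eq:G} give $8A_J\geq K-C\geq K/2$. Hence $A_{J'}\geq K/4$, and $J'$ is safe.

Suppose next that $a<\tau_{J'}$. We may assume $b>\tau_{J'}$. If $K_J=K$, then $m\geq G_J\geq K$. If not, then (i) gives $a<3\tau_{J'}/4$, and so $m\geq\tau_{J'}/4\geq K$. In both cases $J'$ is safe by (ii). Finally, $J'$ contains a token because $\nu_J\geq r_J>0$. Being safe, it has $r_{J'}>0$, and the argument can be repeated.
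\end{proof}

We can now define the nodes. Choose a root $[0,c)$ with $c>c_*$ and $c\geq b$ that contains $s_a,\dots,s_{b-1}$, and give it $o=m$. Pass to the children by
\begin{equation}\label{eq:rule}
o_L=\operatorname{median}\big\{\ell_J(o_J-r_J),\ \nu_L,\ \ell_J(o_J-r_J)+r_J\big\},\qquad o_R=o_J-o_L .
\end{equation}
Suppose that $o_J=\nu_J$, and that either $r_J=\nu_J$ or $r_J\geq|\nu_L-\nu_R|+1$. Then $\lceil(o_J-r_J)/2\rceil\leq\min\{\nu_L,\nu_R\}$, so the median is $\nu_L$. It follows that
\begin{equation}\label{eq:faithful}
o_J=\nu_J\quad\text{whenever all strict ancestors of $J$ are safe.}
\end{equation}
By Lemma~\ref{lem:safe}(iii), we always have $o_J\geq r_J$, so the rule is well defined. It does not depend on the choice of root.

If $r_J=0$, the rule simply divides the first $o_J$ slots of $J$ between $L$ and $R$. By~\eqref{eq:minwidth}, the set
\[
X(a,b)=\bigcup_{w_J=w}\{\text{the first $o_J$ slots of $J$}\},
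\]
where $J$ ranges over subintervals of the root, is the same for all small $w$. It has $m$ elements.

\begin{lemma}\label{lem:nested}
If $a'\leq a<b\leq b'$, then $X(a,b)\subset X(a',b')$.
\end{lemma}
\begin{proof}
It suffices to add one token and to show that every $o_J$ increases by zero or one. This holds at a common root. Assume that it holds at $J$.

If the new value of $r_J$ is zero, then so is the old one. Both $\ell_J(f)$ and $f-\ell_J(f)$ are nondecreasing, so the claim holds for $L$ and $R$.

Otherwise all strict ancestors of $J$ are safe for the larger set of tokens. Removing the added token preserves the condition $b\leq\tau$ and reduces $r-|\nu_L-\nu_R|$ by at most two. The argument for~\eqref{eq:faithful} thus gives $o_J=\nu_J$ both before and after the addition. If the token is not in $J$, nothing in~\eqref{eq:rule} changes. If it is, then $o_J$ increases by one, and so does exactly one of $r_J$ and $o_J-r_J$. Each argument of the median increases by zero or one. The same is then true of $o_L$ and $o_R$.
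\end{proof}

\subsection{The shape of the selected set}
The next lemma shows that the selected slots fill $\cR$ up to a boundary layer that is only a bounded number of slots thick.

\begin{lemma}\label{lem:shape}
There are absolute constants $m_0$ and $C_0\geq2$ with the following property. If $m\geq m_0$, there are powers of two $c_-<b<c_+\leq Cb^2$ and a partition $\cP$ of $[0,c_+)$ into dyadic cells of width at least $2$, with first cell $[0,c_-)$. These depend only on $a$ and $b$. With $W_J=\{x\geq0:|x-\mu_J/w|\leq C_0/w\}$ for $J\in\cP$, the set $X=X(a,b)$ satisfies:
\begin{itemize}
\item[(i)] $H(J)\subset W_J$ and $|X\cap S_J|=\nu_J$. The set $X$ contains every slot of $J$ below $W_J$ and none above $W_J$.
\item[(ii)] Each $x$ lies in at most $C$ of the intervals $W_J$.
\item[(iii)] $\int_{c_+}^\infty H\,ds\leq C$, and at most $C$ points of $X$ lie outside $S_{[0,c_+)}$.
\item[(iv)] $\max X\leq H(0)+C/c_-$, and $U(x)\geq U_*-C$ for every $x\in X$.
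\end{itemize}
\end{lemma}
\begin{proof}
Let $\Theta(c)=c^2|H'(c)|$. By~\eqref{eq:Hprime}, we have $|H'|\leq1$, $\ \Theta(c)\leq c$, $\ \frac12\leq\Theta(2c)/\Theta(c)\leq8$, and
\begin{equation}\label{eq:Theta}
\Theta(c)\asymp\frac mb\,\frac{c^3}{a^2+c^2}\quad(c\leq b),\qquad\qquad
\Theta(c)\asymp\frac{mb}c\quad(c\geq b).
\end{equation}
Take $m_0>2c_*$ so large that $\Theta>K$ on $[b/2,2b]$. Let $c_-$ be the largest power of two in $[c_*,b]$ with $\Theta(c_-)\leq K$, or $c_*$ if there is none. Let $c_+$ be the smallest power of two above $b$ with $\Theta(c_+)\leq K$. Then $K/8\leq\Theta(c_-)\leq C$ and $K/2\leq\Theta(c_+)\leq K$. In particular, $c_+\asymp mb$.

For each power of two $c$ with $c_-<c\leq c_+$, divide $[c/2,c)$ into cells whose width $w$ is the largest power of two at most $c/2$ with $w^2|H'(c)|\leq K$. These cells satisfy $K/8\leq A_J\leq K$, so $w\geq2$ and $c/w\asymp\Theta(c)^{1/2}$. Together with $[0,c_-)$ they form $\cP$.

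Every interval $[0,c)$ with $c>c_-$ is safe by Lemma~\ref{lem:safe}(ii), because either $a<32c$, or $c<b$ and $\Theta(c)>K$. Every other strict ancestor $J'$ of a cell has $A_{J'}>K$ and is also safe. So~\eqref{eq:faithful} gives $o_J=\nu_J$ for the cells, for $[0,c_+)$, and for the outer intervals $[c/2,c)$ with $c>c_+$. Since $H(s)\leq(b^2-a^2)/(\pi s^2)$, statement (iii) follows from Lemma~\ref{lem:tokens}.

Let $J$ be a cell or an outer interval. We claim that $\osc_JH\leq C/w$, and that $r=0$ at all descendants of $J$ of depth at least some absolute constant $j_0$. Suppose that $J\subset[c/2,c)$. Then $A_J\leq C$, and the first claim follows from~\eqref{eq:h}. A descendant of depth $j\geq4$ is narrow and has $A=4^{-j}A_J$, so the second claim follows from~\eqref{eq:G}. For $J=[0,c_-)$ there are two cases.

\emph{Case 1: $a\geq64c_-$.} Here $|H'|$ increases on $J$, so $\osc_JH\leq\Theta(c_-)/c_-$. A descendant of depth $j$ that is not contained in $[0,c_*)$ has threshold $K$ by Lemma~\ref{lem:safe}(i), and it has $A\leq4^{-j}\Theta(c_-)$ by~\eqref{eq:four}. Again~\eqref{eq:G} applies.

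\emph{Case 2: $a<64c_-$.} Now~\eqref{eq:Theta} gives $mc_-/b\leq C$. If $m<b/2$, then $b<2a<128c_-$ and $m\leq C$, which is excluded by increasing $m_0$. Hence $m\geq b/2$ and $c_-\leq C$. Since $|H'|\leq1$, the oscillation bound holds. Deep descendants either lie in $[0,c_*)$ or are narrow with small $A$. This proves the claim.

In~\eqref{eq:rule}, the number $o_L$ lies between $\nu_L$ and $\ell_J(o_J)$. The oscillation bound and Lemma~\ref{lem:tokens} therefore show, by induction over $j_0$ levels, that each descendant $J'$ of depth $j_0$ satisfies $|o_{J'}-w_{J'}\mu_J/w_J|\leq C$. The set $X\cap S_{J'}$ consists of the first $o_{J'}$ slots of $J'$. By (S2), this proves (i) for a suitable $C_0$. It also shows that the selected slots of an outer interval are at most $C/c$.

For (ii), let $K'$ be a large constant. By~\eqref{eq:Theta}, only boundedly many powers of two satisfy $K/8\leq\Theta(c)\leq K'$, and they account for boundedly many cells. For any other cell except the first, $|H'|\asymp w^{-2}$ on $[c/4,2c]$ and $c/w$ is large. A point $x\in W_J$ then equals $H(s)$ for some $s$ within $Cw$ of $J$. This $s$ is determined by $x$, and the cells in question have widths comparable to $|H'(s)|^{-1/2}$. There are thus boundedly many of them.

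For (iv), the lower bound in~\eqref{eq:h} gives $H(0)-H(c/2)\geq\Theta(c)/(8c)$. A selected slot of a cell in $[c/2,c)$ therefore exceeds $H(0)$ by at most $(C\Theta(c)^{1/2}-\Theta(c)/8)/c\leq C/c$. The bound for the first cell follows from (i), and the outer intervals were treated above. Finally, \eqref{eq:Hprime} gives $c_-^{-3}a^2b^2/(b^2-a^2)\leq1/\Theta(c_-)\leq C$, and Lemma~\ref{lem:potential} completes the proof.
\end{proof}

\subsection{Stability}
A polynomial Lebesgue constant requires an error of only $\mathcal{O}(\log b)$ in the logarithmic potential. The random phases and the symmetry in (S2) provide the cancellation needed for this. Let $\delta$ be the power of two in $(b^{-8}/2,b^{-8}]$, and define the regularized kernel
\[
\phi(x)=\log\big|e^{-\pi x}-e^{-\pi(x_0+i\delta)}\big|,\qquad 0\leq x_0\leq\log b .
\]

\begin{lemma}\label{lem:discrepancy}
Almost surely, for all sufficiently large $b$, all $a\leq b-m_0$, and all $x_0\in[0,\log b]$,
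\[
\Big|\sum_{x\in X(a,b)}\phi(x)-\iint_{\cR}\phi(x)\,dx\,ds\Big|\leq C\log b .
\]
\end{lemma}
\begin{proof}
On $[0,\infty)$ we have $|\phi|\leq C\log b$, and $\phi$ has at most two monotone pieces. Its total variation is thus at most $C\log b$.

For $J\in\cP$, let $q_J=2\lfloor\mu_J/2\rfloor$, and let $\psi_J$ be the mean of $\Phi=\phi\circ H$ over $J$. Let $\sigma_J$ be the counting measure on the first $q_J$ slots of $J$ minus $w$ times Lebesgue measure on $[0,q_J/w)$, and put $\sigma=\sum_J\sigma_J$. By Lemma~\ref{lem:shape}(i), the set $X\cap S_J$ differs from the first $q_J$ slots in boundedly many points of $W_J$. Likewise, the part of $\cR$ over $J$ differs from $[0,q_J/w)\times J$ in a set of bounded area on which $x\in W_J$. Hence
\[
\sum_{x\in X\cap S_J}\phi(x)-\int_J\!\int_0^{H(s)}\phi\,dx\,ds=(\nu_J-\mu_J)\psi_J+\int\phi\,d\sigma_J+\mathcal{O}\big(\osc_{W_J}\phi\big).
\]
By Lemma~\ref{lem:shape}(ii), the oscillations sum to $\mathcal{O}(\log b)$. By (iii), the part with $s\geq c_+$ also contributes $\mathcal{O}(\log b)$. It remains to bound $\int\phi\,d\sigma$ and $\sum_J(\nu_J-\mu_J)\psi_J$.

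\emph{The slots.} Let $I$ be a dyadic interval on the $x$-axis. We claim that, for affine $g$,
\begin{equation}\label{eq:affine}
\Big|\int_Ig\,d\sigma\Big|\leq C\sup_I|g|,\qquad\text{and}\qquad\int_Ig\,d\sigma=0\ \text{ if }|I|=1 .
\end{equation}
By (S2), a cell with $2/w\leq|I|$ contributes zero, because $q_J$ is even. This proves the second assertion. For any other cell, $[0,q_J/w)$ either contains $I$ or misses it. Let $E$ be the union of the cells with $q_J/w\geq\sup I$. The integral is then the sum of $g$ over the slots of these cells in $I$, minus $|E|\int_Ig\,dx$. The numbers $\mu_J/w$ decrease from cell to cell, and $q_J/w\in W_J$. By Lemma~\ref{lem:shape}(ii), $E$ differs from an interval by boundedly many cells. Cut the $s$-axis into dyadic blocks of width $2/|I|$. A block inside $E$ contributes zero by (S1) and (S2). Boundedly many blocks meet $E$ only in part, and each accounts for at most two slots and for area at most two. This proves~\eqref{eq:affine}.

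For $g\in C^2(I)$, consider its piecewise linear interpolants on $2^j$ equal subintervals. The difference of two consecutive interpolants is affine on each of $2^j$ pieces and has size at most $C4^{-j}|I|^2\sup_I|g''|$. Summing~\eqref{eq:affine} gives
\begin{equation}\label{eq:smooth}
\Big|\int_Ig\,d\sigma\Big|\leq C\sup_I|g|+C|I|^2\sup_I|g''|,
\end{equation}
where the first term is absent if $|I|=1$. Now write $\delta=2^{-p}$ and $y=x-x_0$, and decompose
\[
\phi(x)=\chi(y)+\sum_{j=0}^{p-1}g_0(2^jy),\qquad g_0(y)=\frac12\log\frac{y^2+1/4}{y^2+1},
\]
where
\[
\chi(y)=-\pi x_0+\log\Big|\frac{e^{-\pi(y-i\delta)}-1}{y-i\delta}\Big|+\frac12\log(y^2+1).
\]
We have $|g_0|+|g_0''|\leq C/(1+y^2)$. Applying~\eqref{eq:smooth} on intervals of length $2^{-j}$ shows that each of the $p\leq C\log b$ terms contributes $\mathcal{O}(1)$. Also $|\chi''|\leq C$, and $\sigma$ is supported in $[0,H(0)]\subset[0,\log b]$. Applying~\eqref{eq:smooth} on unit intervals bounds the contribution of $\chi$. Thus $|\int\phi\,d\sigma|\leq C\log b$.

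\emph{The tokens.} Let $\psi$ equal $\psi_J$ on each cell. On $[c_+,\infty)$, let it equal the mean of $\Phi$ over $[0,c_+)$. Up to $\mathcal{O}(\log b)$, the remaining sum is the martingale $\sum\xi_v$ of Lemma~\ref{lem:tokens} for this deterministic $\psi$.

The identity~\eqref{eq:factor} also holds for complex $t$. It shows that $\Phi$ is a constant plus four terms $\pm\log|s-\alpha|$ with $\alpha\in\mathbb C$. On an interval $J$ of width $w$, the mean absolute deviation of $\log|s-\alpha|$ from its mean is at most $Cw/(w+\operatorname{dist}(\alpha,J))$. Averaging over cells does not increase this deviation on a union of cells. A dyadic gate in the martingale is such a union, and its width lies between $2$ and $c_+$. At each of these $\mathcal{O}(\log b)$ widths, the squares of the bounds on $|\xi_v|$ have sum at most $C$.

There are $\mathcal{O}(\log b)$ unbounded gates in the martingale. Consider one with parameter $c$, put $c'=\max\{c,c_-\}$, and let $z$ be the mean of $\Phi$ over $[0,c')$. By the deviation bound, the mean of $|\psi-z|$ over $[0,2^jc')$ is at most $C(1+j)$. On $[2^{j-1}c',2^jc')$, $j\geq1$, the density of $\lambda_v$ is at most $C4^{-j}/c'$. On $[0,c')$, either that density is at most $C/c'$ or $\psi=z$. Hence $|\xi_v|\leq C$.

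We have found deterministic bounds $|\xi_v|\leq\beta_v$ with $\sum\beta_v^2\leq C\log b$. Azuma's inequality~\cite{Azuma} states that $\mathbb P(|\sum\xi_v|\geq T)\leq2\exp(-T^2/(2\sum\beta_v^2))$. When $T$ is a large multiple of $\log b$, this is at most $2b^{-14}$. Take a union bound over $a$ and over a grid of values of $x_0$ with spacing $b^{-10}$, and apply the Borel--Cantelli lemma. The estimate extends from the grid to all $x_0$, because $|\partial\phi/\partial x_0|\leq Cb^8$ and both measures in the statement have mass $m\leq b$.
\end{proof}

The radial problem can now be solved.

\begin{theorem}\label{thm:table}
The sets $X_{k,n}=\{e^{-\pi x}:x\in X(k+1,n+2)\}$ form a radial table. There is an absolute constant $C$ such that, almost surely, for some finite $M$ and all $0\leq k\leq n$,
\[
\Lambda_{k,n}\leq M(n+1)^C,\qquad \operatorname{dist}(X_{k,n},\{0,1\})\geq M^{-1}(n+1)^{-6}.
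\]
\end{theorem}
\begin{proof}
Nesting is Lemma~\ref{lem:nested}. Put $a=k+1$ and $b=n+2$. Distinct points of $(0,1)$ are unisolvent for $V_{k,n}$, so any finite number of values of $b$ can be absorbed into $M$.

Since $\mathbb P(s_j\geq j^4)\leq Cj^{-3}$, almost surely for large $b$ we may use a root $[0,c)$ with $c\leq2b^4$. If $m\geq m_0$, then Lemma~\ref{lem:shape}(iv) gives $\max X(a,b)\leq\frac2\pi\log b+C$. For any $m$, each selected point is among the first $m$ slots of a child of an interval with $r_J>0$, so~\eqref{eq:minwidth} gives $\max X(a,b)\leq64m^2/a$. Together with (S3), these bounds show that the nodes $t_j=e^{-\pi x_j}$ are at distance at least $\kappa b^{-6}$ from one another and from $0$ and $1$.

Let $\omega(t)=t^a\prod_j(t-t_j)$. The cardinal functions in $V_{k,n}$ are $t_j\omega(t)/\big(t(t-t_j)\omega'(t_j)\big)$. Markov's inequality on $[0,1]$ is $\|p'\|_\infty\leq2b^2\|p\|_\infty$ for $\deg p\leq b$. Applying it twice gives
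\[
\Lambda_{k,n}\leq4b^5\,\frac{\|\omega\|_\infty}{\min_j|\omega'(t_j)|}.
\]
If $m<m_0$, then $t_j^a\geq\kappa$, so $|\omega'(t_j)|\geq\kappa b^{-6m_0}$, while $\|\omega\|_\infty\leq1$. This settles that case.

Let $m\geq m_0$, and write $\phi_0$ for the kernel $\phi$ with $\delta=0$. Then
\[
0\leq\phi-\phi_0=\frac12\log\Big(1+\frac{\sin^2(\pi\delta/2)}{\sinh^2(\pi(x-x_0)/2)}\Big)\leq\frac{C\delta^{1/4}}{|x-x_0|^{1/4}} .
\]
The integral of this difference over $\cR$ is at most $C\delta^{1/4}\int_0^\infty H^{3/4}ds\leq C\delta^{1/4}b\leq C$. Lemmas~\ref{lem:potential} and~\ref{lem:discrepancy} therefore give $\log|\omega(t)|\leq U_*+C\log b$ for $b^{-3}\leq t\leq1$. Markov's inequality extends this to $[0,1]$.

Finally, take $x_0=x_j$. By the separation of the nodes, $\phi(x_l)\leq\log|t_l-t_j|+Cb^{-2}$ for $l\neq j$. Also $\phi(x_j)\leq0$. Hence
\[
\log|\omega'(t_j)|\geq-\pi ax_j+\sum_l\phi(x_l)-C\geq U(x_j)-C\log b\geq U_*-C\log b,
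\]
where the last step is Lemma~\ref{lem:shape}(iv). The theorem follows.
\end{proof}

\section{Algorithms for interpolation on the simplex, ball, and sphere}\label{sec:algorithms}
Fix a table that satisfies Theorem~\ref{thm:table}, and put $X_{k,k-1}=\emptyset$. In this section, implied constants may depend on $d$ and on the table, while the constant $C$ in exponents is absolute. The \emph{level} of a node in a nested family is the first degree at which it appears.

We use one standard algorithmic fact. For any $m$ distinct points, conversions among the values, the Newton coefficients, and the monomial coefficients of a univariate polynomial of degree less than $m$ cost $\mathcal{O}(m\log^2m)$ arithmetic operations~\cite{BS}.

\subsection{The simplex}
Every simplex is an affine image of $T^d=\{u:1\geq u_1\geq\dots\geq u_d\geq0\}$. Write $u=t\,(1,y)$ with $t\in[0,1]$ and $y\in T^{d-1}$. Then $\Pi_n(T^d)$ is spanned by the functions $t^jq(y)$ with $j\leq n$ and $q\in\Pi_j(T^{d-1})$. On the one-point set $T^0$, that point is the only node, and it has level zero. Given nested sets $Y_k\subset T^{d-1}$, define
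\begin{equation}\label{eq:nodes}
Z_n=\{t\,(1,y):\ y\in Y_k,\ t\in X_{k,n},\ 0\leq k\leq n\}\subset T^d .
\end{equation}

\begin{theorem}\label{thm:simplex}
For each fixed $d\geq1$, the sets~\eqref{eq:nodes} are nested and unisolvent for $\Pi_n(T^d)$, with Lebesgue constants $\mathcal{O}(n^{Cd})$. Values on $Z_n$ can be converted to monomial coefficients, and back, in $\mathcal{O}(N\log^2N)$ exact arithmetic operations.
\end{theorem}
\begin{proof}
We use induction on $d$. Nesting follows from $X_{k,n}\subset X_{k,n+1}$. Since $X_{k,n}$ decreases with $k$, a node $y$ of level $k$ is paired with exactly the points of $X_{k,n}$. Therefore $|Z_n|=\sum_{k\leq n}|Y_k|=\dim\Pi_n(T^d)$.

Let $I_k$ denote interpolation on $Y_k$, with $I_{-1}=0$, and let $Q_{k,n}$ denote interpolation from $V_{k,n}$ on $X_{k,n}$. Smolyak's operator
\[
\sum_{k=0}^nQ_{k,n}\otimes(I_k-I_{k-1})
\]
uses only values on $Z_n$ and maps into $\Pi_n(T^d)$. It reproduces $t^jq(y)$, because $(I_k-I_{k-1})q=0$ for $k>j$ and $Q_{k,n}t^j=t^j$ for $k\leq j$. So $Z_n$ is unisolvent, and this operator is interpolation on $Z_n$. Its norm is at most $2M(n+1)^{C+1}\max_{k\leq n}\|I_k\|$, which proves the bound on the Lebesgue constants.

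For the transforms we carry a Newton basis through the induction. Assume that each $y$ of level $k$ has a polynomial $B_y$ that vanishes on $Y_{k-1}$, and that $\{B_y:y\in Y_k\}$ is a basis of $\Pi_k(T^{d-1})$ for every $k$. The functions
\[
B_y\cdot t^k\prod_{t'\in X_{k,l-1}}(t-t'),\qquad k=\operatorname{level}(y)\leq l\leq n,
\]
form a basis of $\Pi_n(T^d)$, and the displayed function has degree at most $l$. It vanishes on $Z_{l-1}$. Indeed, a node of $Z_{l-1}$ has either its $y$-coordinate in $Y_{k-1}$ or its $t$-coordinate in $X_{k,l-1}$. We attach this function to the node of level $l$ above $y$, which continues the induction.

Write $p=\sum_yf_y(t)B_y$, where $f_y\in V_{k,n}$ when $y$ has level $k$. For each $t\in X_{0,n}$, let $k(t)$ be the largest $k$ with $t\in X_{k,n}$. We know $p(t,\cdot)$ on $Y_{k(t)}$, where the basis functions of higher level vanish. One $(d-1)$-dimensional conversion from values to Newton coefficients thus yields $f_y(t)$ for all $y\in Y_{k(t)}$. Each $f_y$ is now known on its set $X_{k,n}$. Dividing by $t^k$ and applying a univariate conversion gives the Newton coefficients of $p$.

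To obtain monomial coefficients, expand each $f_y$ in powers of $t$, and then convert the coefficient of each $t^j$ by the $(d-1)$-dimensional algorithm. The functions $t^jy^\alpha$ with $|\alpha|\leq j$ are exactly the monomials in $u$. Each of the two stages uses $n+1$ conversions in dimension $d-1$ and $\mathcal{O}(n^{d-1})$ univariate conversions. The total cost is $\mathcal{O}(n^d\log^2n)$, and every step can be inverted at the same cost.
\end{proof}

\subsection{A parity-based reduction for the ball and sphere}
The even--odd splitting of~\cite{WTW,TWW} separates a function into parts that can be approximated independently. We apply such a splitting to every Cartesian coordinate. Let $z=(z_1,\dots,z_d)$ lie in the unit ball $B^d$, or let $z=(z_0,\dots,z_d)$ lie on the unit sphere $S^d$. Write $q$ for the number of coordinates, and put $u_i=z_i^2+\dots+z_d^2$ for $1\leq i\leq d$. Then $u\in T^d$, and each $z_i^2$ is an affine function of $u$. The polynomials of degree at most $n$ are exactly the functions
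\begin{equation}\label{eq:parity}
p(z)=\sum_{\varepsilon\in\{0,1\}^q,\ |\varepsilon|\leq n}z^\varepsilon p_\varepsilon(u),\qquad
p_\varepsilon\in\Pi_{\lfloor(n-|\varepsilon|)/2\rfloor}(T^d).
\end{equation}
For a simplex node $u$ and $\eta\in\{0,1\}^q$, let $z(u,\eta)$ be the point above $u$ whose coordinates have signs $(-1)^{\eta_i}$. Define
\begin{equation}\label{eq:ballnodes}
Z_n(\Omega)=\{z(u,\eta):\ 2\operatorname{level}(u)+|\eta|\leq n\}.
\end{equation}

\begin{theorem}\label{thm:ball}
Let $\Omega=B^d$ or $S^d$, with $d\geq1$ fixed. The sets~\eqref{eq:ballnodes} are nested and unisolvent for $\Pi_n(\Omega)$, with Lebesgue constants $\mathcal{O}(n^{Cd^2})$. Values on $Z_n(\Omega)$ can be converted to the monomial coefficients of the $p_\varepsilon$ in~\eqref{eq:parity}, and back, in $\mathcal{O}(N\log^2N)$ exact arithmetic operations.
\end{theorem}
\begin{proof}
Nesting is immediate. At a node, each $z_i^2$ is a product of at most $d$ factors $t$ or $1-t$ with $t\in X_{0,n}$. By Theorem~\ref{thm:table}, the coordinates are nonzero, and the product $z^\varepsilon$ satisfies $|z^\varepsilon|^{-1}=\mathcal{O}(n^{3d|\varepsilon|})$. In particular the nodes are distinct, and their number equals the number of coefficients in~\eqref{eq:parity}.

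We recover the $p_\varepsilon$ in order of decreasing $|\varepsilon|$. Suppose that the terms with $|\varepsilon|>j$ have been subtracted from $p$, leaving $\tilde p$. For $|\varepsilon|=j$,
\[
z(u,0)^\varepsilon\,p_\varepsilon(u)=2^{-j}\sum_{\eta\leq\varepsilon}(-1)^{|\eta|}\,\tilde p\big(z(u,\eta)\big),
\]
because the alternating sum annihilates $z^{\varepsilon'}$ unless $\varepsilon'\geq\varepsilon$ componentwise. The right side is known whenever $u$ has level at most $\lfloor(n-j)/2\rfloor$, so Theorem~\ref{thm:simplex} determines $p_\varepsilon$. We then evaluate $p_\varepsilon$ at all simplex nodes of level at most $\lfloor n/2\rfloor$ and subtract its term. This proves unisolvence with at most $2^{q+1}$ simplex transforms. Evaluation from the coefficients needs at most $2^q$ of them.

It remains to bound the norm. Suppose that the data are bounded by one, and call a simplex node $u$ \emph{full} if $2\operatorname{level}(u)+q\leq n$. All sign patterns occur above a full node, so the identity
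\[
z(u,0)^\varepsilon p_\varepsilon(u)=2^{-q}\sum_\eta(-1)^{\eta\cdot\varepsilon}p\big(z(u,\eta)\big)
\]
bounds $p_\varepsilon(u)$ there by $F=\mathcal{O}(n^{3dq})$, where $F\geq1$ is a common bound for all $|z^\varepsilon|^{-1}$ at the nodes. For a general node, write the alternating sum above in terms of $p$ instead of $\tilde p$. This gives
\[
p_\varepsilon(u)=\frac{2^{-|\varepsilon|}}{z(u,0)^\varepsilon}\sum_{\eta\leq\varepsilon}(-1)^{|\eta|}p\big(z(u,\eta)\big)-\sum_{\varepsilon'\geq\varepsilon,\ \varepsilon'\neq\varepsilon}z(u,0)^{\varepsilon'-\varepsilon}p_{\varepsilon'}(u).
\]
Let $\Lambda=\mathcal{O}(n^{Cd})$ bound the simplex Lebesgue constants up to degree $n$. Then
\[
\|p_\varepsilon\|_\infty\leq\Lambda\Big(F+\sum_{|\varepsilon'|>|\varepsilon|}\|p_{\varepsilon'}\|_\infty\Big).
\]
Descending induction on $|\varepsilon|$ yields $\|p\|_\infty=\mathcal{O}(F\Lambda^{q+1})$. Since $q\leq d+1$, this is $\mathcal{O}(n^{Cd^2})$.
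\end{proof}

\subsection{Computation of Chebyshev--Fourier coefficients}
On the disk, the collapsed coordinates are $t=\rho^2$ and $y=\sin^2\theta$. A polar tensor product grid is therefore a tensor product grid for each $p_\varepsilon$. If it has $\mathcal{O}(n)$ points in each direction, the interpolant can be evaluated on it by $\mathcal{O}(n)$ univariate conversions. A two-dimensional FFT then gives the Chebyshev--Fourier coefficients used in~\cite{WTW}, at a total cost of $\mathcal{O}(N\log^2N)$. The same argument applies in hyperspherical coordinates on $B^d$ and $S^d$.

\subsection{Generating the nodes}
Here we count an elementary function evaluation, a floor, and a uniform random draw as one operation each. Almost surely, for large $n$, the table up to degree $n$ involves only dyadic widths between $\kappa/n$ and $Cn^4$, by~\eqref{eq:minwidth} and the proof of Theorem~\ref{thm:table}. Each token passes through $\mathcal{O}(\log n)$ relevant gates and belongs to $\mathcal{O}(\log n)$ relevant intervals. For each such interval, store its tokens and the partial sums of their weights $\gamma_J$. Any $\nu_J$ or $r_J$ is then found by binary search.

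By the proof of Lemma~\ref{lem:nested}, the single point of $X_{k,l}\setminus X_{k,l-1}$ is found by following the one path along which $o_J$ increases. This takes $\mathcal{O}(\log^2n)$ operations. The whole table costs $\mathcal{O}(n^2\log^2n)$ operations, so for $d\geq2$ the nodes are generated in $\mathcal{O}(N\log^2N)$ operations.

\section{Conclusions}
On balls, spheres, and simplices of any fixed dimension, one sample per coefficient is compatible with nested refinement, polynomial growth of the Lebesgue constant, and transforms that cost $\mathcal{O}(N\log^2N)$ exact arithmetic operations. The interpolants are Cartesian polynomials, so they are smooth across every coordinate singularity. By Lebesgue's inequality, they converge at the best geometric rate for analytic functions.

The construction uses random phases and succeeds with probability one. We have not given a deterministic choice of phases, evaluated the exponent, analyzed the transforms in floating point arithmetic, or tested the nodes numerically. Those steps would be needed before the nodes could be recommended for use in software.

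\end{document}
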